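# The Distribution of Fund Skill under Cross-Sectional Dependence: A Sharp Threshold, Robust Inference, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

JEL Classification: C14, C33, C58, G11.

Keywords: Mutual fund skill, density estimation, errors in variables, cross-sectional dependence

## ABSTRACT

We estimate the density of skill across $n$ funds observed over $T$ periods when residuals are correlated across funds in an unknown way. Regressors and fund lives are exogenous, and residuals are independent over time with bounded variances. Let $\lambda$ bound the largest eigenvalue of the residual covariance matrix, and let $h$ be the bandwidth. Under regularity conditions, the kernel estimator based on the true skills can be matched to first order for all such residuals if and only if $\min(\lambda,nh)=o(Th^2)$. Beyond this threshold, we obtain a feasible central limit theorem under bounded kurtosis, random sampling of funds, and stable covariances. It allows every $\lambda\le n$ once $Th^2$ exceeds a positive power of $n$. Finally, we find the pointwise minimax rate over compactly supported Hölder densities for all $n$, $T$, and $\lambda$.

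# I Introduction

The skill of a fund manager is only measured with error, so the distribution of estimated skill differs from that of true skill. Barras, Gagliardini, and Scaillet (2018, 2022) quantify this difference. The main result of their 2018 paper (BGS hereafter), its Proposition II.1, states that the kernel density of the estimated skills is asymptotically normal. The variance is the usual one, and there is an Error-in-Variable (EIV) bias of order $1/T$. The proof is written for residuals that are independent across funds. Yet funds hold the same stocks, and benchmark models omit factors.

In this paper, we determine how much dependence such a result can bear and what replaces it when there is more. The covariance matrix of the residuals is unknown, has largest eigenvalue at most $\lambda$, and may be related to skill in any way.

We obtain three main results. First, we construct an estimator that is equivalent to the oracle kernel estimator, the one based on the true skills, whenever $\min(\lambda,nh)=o(Th^2)$. It has the limit distribution of BGS without the EIV term. It needs only two moments of the residuals and a tail condition on skill. When $\min(\lambda,nh)$ is not $o(Th^2)$, no estimator is equivalent to the oracle for all admissible residuals. Second, we give a studentized central limit theorem that remains valid beyond this threshold, including under pervasive omitted factors. It assumes bounded kurtosis, random sampling of funds, that no subsample of periods dominates the variance, and a growth condition on $Th^2$. Third, we derive the minimax rate over compactly supported Hölder densities, with matching bounds for every $(n,T,\lambda)$.

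Most work on distributions of noisy estimates assumes independent units. This includes Okui and Yanagi (2020), Jochmans and Weidner (2024), Galvao, Hounyo, and Lin (2026), and the infinite-order bias correction of Beyhum et al. (2026). It also includes the minimax theory of binomial mixtures (Tian, Kong, and Valiant (2017), Vinayak et al. (2019), Lee and Kennedy (2026)). Efron (2010) and Sun and Stephens (2018) study correlated Gaussian noise. Closest to us, Han and Zhang (2026) estimate the prior in a correlated Gaussian sequence model. They show that $n/\lambda$ is the effective sample size up to logarithms, a notion that Chen, Deb, and Ignatiadis (2026) also use under approximate normality. We target the latent density itself, with an unknown error law, and find that its rate is not obtained by replacing $n$ with $n/\lambda$. Our contribution is the role of $\lambda$. To our knowledge, the threshold, the studentized limit, and the dependence of the minimax rate on $\lambda$ are new.

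Our results concern a new estimator rather than the plug-in estimator of BGS. The limit theorems require $Th^2\to\infty$, which BGS do not impose but which is necessary for equivalence with the oracle. Throughout, regressors and fund lives are exogenous, and each fund is observed for at least a fixed fraction of the sample. Residuals are independent over time, except in Section II.D.2.

Section II presents the framework, the results, and two extensions. Section III concludes, and the appendix contains all proofs.

# II The Skill Distribution with Correlated Residuals

## A The Framework

### A.1 The Skill Measures

Fund returns follow the random coefficient model
$$r_{i,t}=x_{i,t}'\gamma_i+\varepsilon_{i,t},\qquad m_i=c_i'\gamma_i, \tag{1}$$
where $m_i$ is the skill measure and $c_i$ is observed. This covers the gross alpha, the first-dollar alpha, and the size coefficient. It covers the value added if average size is treated as an observed characteristic.

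We cut the $T$ periods into $J$ calendar windows. Let $Y_{ij}$ be the least-squares estimate of $m_i$ from window $j$, with regressor matrix $X_{ij}$. The window is *usable* for fund $i$ if $X_{ij}$ has full column rank and $c_i'(X_{ij}'X_{ij})^{-1}c_i\le\chi J/T$, for a fixed $\chi$. Let $\mathcal A_i$ be the set of usable windows. We define $u_{ij}=Y_{ij}-m_i$ for $j\in\mathcal A_i$ and $u_{ij}=0$ otherwise, and we write $u_j=(u_{1j},\dots,u_{nj})'$.

We also partition the windows into $B$ fixed batches $\mathcal B_1,\dots,\mathcal B_B$ of $J_0=J/B$ windows each, for instance by the value of $j$ modulo $B$. Let $J_{ib}=|\mathcal A_i\cap\mathcal B_b|$. The batches serve to estimate the variance. For point estimation we can take $B=1$.

### A.2 The Dependence across Funds

**Assumption 1.** *(i) The $m_i$ are i.i.d. with density $\phi$.*

*(ii) All $m_i$ and $\mathcal A_i$ are measurable with respect to a $\sigma$-field $\mathcal F$. Given $\mathcal F$, the vectors $u_1,\dots,u_J$ are independent, with mean zero and covariance matrices $\Sigma_j$.*

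*(iii) The diagonal entries of $\Sigma_j$ are at most $J/T$. Its largest eigenvalue is at most $\lambda J/T$, where $\lambda\in[1,n]$.*

*(iv) $J_{ib}\ge\tau J_0$ for all $i$ and $b$, with a fixed $\tau\in(0,1]$.*

To relate this to Equation (1), let $\mathcal F$ contain the regressors. Suppose that, given $\mathcal F$, the residual vectors are centered and independent over time, with variances at most $\sigma^2$ and covariance eigenvalues at most $\sigma^2\lambda$. Then $u_{ij}=\sum_tw_{i,t}\varepsilon_{i,t}$ with $\sum_tw_{i,t}^2\le\chi J/T$, so that $V[a'u_j|\mathcal F]\le\chi\sigma^2\lambda|a|^2J/T$. Parts (ii) and (iii) follow once skill is measured in units for which $\chi\sigma^2=1$.

Uncorrelated residuals give $\lambda=1$, and families of at most $\lambda$ correlated funds give $\lambda$. The value $\lambda=n$ leaves the dependence unrestricted.

## B The Methodology

### B.1 General Motivation

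Suppose that the only residual is a shock common to all funds. The density of the estimated alphas is then the oracle estimate shifted by the sample mean of the shock. If $\phi^{(1)}(m)\ne0$, this creates an error of order $T^{-1/2}$. That error exceeds the EIV bias, and it exceeds the usual standard error when $nh\gg T$.

To handle general dependence, we replace the kernel by a polynomial and estimate the polynomial without bias. The resulting estimator is affine in the data of each window. Its variance therefore depends on the error law only through the matrices $\Sigma_j$.

Unbiased estimation of polynomial approximations is a classical device (Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011)). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) apply it to Taylor expansions. Our variance formula involves entrywise products of covariance matrices, like the Gaussian expansion of Efron (2010).

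### B.2 Non-Parametric Density Estimation

**Assumption 2.** *The kernel $K$ is symmetric and integrates to one. For some $\nu\in\{0,1/2\}$, it satisfies $|K^{(k)}(x)|\le C_K(k!)^\nu/(1+x^2)$ for all $k\ge0$ and all $x$.*

The Gaussian kernel qualifies with $\nu=1/2$, by Cramér's bound $|He_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$ on Hermite polynomials. We also use a *flat-top kernel* (Politis and Romano (1999)). Its Fourier transform is even, infinitely differentiable, supported in $[-1/2,1/2]$, and equal to one near zero. Two integrations by parts show that it qualifies with $\nu=0$. All its moments of positive order vanish.

Fix a point $m$. The oracle estimator and its mean are
$$\bar\phi=\frac1{nh}\sum_{i=1}^nK\Big(\frac{m_i-m}h\Big),\qquad\phi_h=E[\bar\phi].$$
Let $D=\lfloor\tau J_0/2\rfloor$. Let $U_{ibk}$ be the average of $\prod_{j\in S}\{(Y_{ij}-m)/h\}$ over all subsets $S\subset\mathcal A_i\cap\mathcal B_b$ of size $k$, with $U_{ib0}=1$. Our estimator is
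$$\hat\phi=\frac1B\sum_{b=1}^B\hat\phi_b,\qquad\hat\phi_b=\frac1{nh}\sum_{i=1}^n\sum_{k=0}^D\frac{K^{(k)}(0)}{k!}U_{ibk}. \tag{2}$$
It requires no estimate of $\lambda$, of the covariances, or of any omitted factor.

**Assumption 3.** *(i) The density $\phi$ is fixed and bounded. It is positive and continuously differentiable near $m$.*

*(ii) $n,T\to\infty$, $nh\to\infty$, and $h=O(n^{-\epsilon})$ for some $\epsilon>0$.*

*(iii) $\max_i|m_i-m|=o_p(hJ_0^{1-\nu})$.*

Part (iii) allows unbounded skill. With bounded skill and windows of fixed length, it follows from $Th^2/B\to\infty$. We write $K_1=\int K^2$ and
$$\Lambda=\min(\lambda,nh).$$

**Proposition II.1** *Let Assumptions 1–3 hold with $B=1$.*

*(a) If $\Lambda/(Th^2)\to0$, then $\sqrt{nh}(\hat\phi-\bar\phi)\to0$ in probability, and*
$$\sqrt{nh}\,(\hat\phi-\phi_h)\Rightarrow N(0,K_1\phi(m)). \tag{3}$$

*(b) If $\Lambda/(Th^2)\not\to0$, no estimator $\tilde\phi$ satisfies $\sqrt{nh}(\tilde\phi-\bar\phi)\to0$ in probability under all sequences of error laws allowed by Assumption 1. This part does not need Assumption 3(iii). It holds already in the balanced model $r_{i,t}=m_i+\varepsilon_{i,t}$ with $J=T$ and conditionally Gaussian residuals that have the same variance for every fund.*

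Proof. Given in Appendix A.2. ■

The proposition has two implications. First, take the Gaussian kernel, a density with three bounded derivatives, and $nh^7\to0$. We can then replace $\phi_h$ in Equation (3) by $\phi(m)+\frac12h^2\phi^{(2)}(m)$. This is the limit in BGS with the EIV term removed. Unlike BGS, we do not need the error variance to be a smooth function of skill.

Second, equivalence with the oracle tolerates a diverging eigenvalue, but only up to $Th^2$. The cap $nh$ appears because only about $nh$ funds lie near $m$.

### B.3 Inference beyond the Threshold

Define
$$\Omega_b=V[\hat\phi_b|\mathcal F],\qquad\Omega=\frac1{B^2}\sum_b\Omega_b,\qquad V_0=\frac{K_1\phi(m)}{nh},\qquad V_n=V_0+\Omega.$$
The term $V_0$ comes from the sampling of funds, and $\Omega$ from the sampling of periods.

Given $\mathcal F$, the batch estimators are independent and have exactly the same mean. In the spirit of Fama and MacBeth (1973) and Ibragimov and Müller (2010), we therefore set
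$$\hat V=\frac{K_1\max(\hat\phi,0)}{nh}+\hat\Omega,\qquad\hat\Omega=\frac1{B(B-1)}\sum_b(\hat\phi_b-\hat\phi)^2,\qquad\hat t=\frac{\hat\phi-\phi_h}{\hat V^{1/2}}. \tag{4}$$

**Assumption 4.** *For a fixed $\kappa$, we have $E[(a'u_j)^4|\mathcal F]\le\kappa(a'\Sigma_ja)^2$ for all $j$ and all $a\in\mathbb R^n$.*

**Assumption 5.** *There are $\mathcal F$-measurable i.i.d. fund types $\omega_i$, independent of a $\sigma$-field $\mathcal G\subset\mathcal F$ of common variables. The skill $m_i$ is a function of $\omega_i$. The set $\mathcal A_i$ is determined by $(\omega_i,\mathcal G)$, and entry $(i,l)$ of each $\Sigma_j$ is determined by $(\omega_i,\omega_l,\mathcal G)$.*

Assumption 4 bounds the kurtosis of portfolios of residuals. Assumption 5 is random sampling from a continuum of funds, as in Gagliardini, Ossola, and Scaillet (2016). A type can include loadings on any number of omitted factors, related to skill in any way.

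**Proposition II.2** *Let Assumptions 1–4 hold. Suppose that $B\to\infty$, $Th^2/B\to\infty$, and $\Lambda=O((Th^2/B)^{k_0})$ for some fixed integer $k_0\ge1$. Suppose also that no batch dominates:*
$$\max_b\Omega_b=o_p(B^2V_n). \tag{5}$$
*Then $\hat V/V_n\to1$ in probability, and $\limsup P(\hat t^2>c)\le e^{-c/2}$ for every $c>0$. If Assumption 5 also holds, then*
$$\hat t\Rightarrow N(0,1).$$
*Condition (5) holds if $\Lambda=o(BTh^2)$. It also holds under the following stability condition.*

*(S) For each $l$, the $l$-th windows $j,j'$ of any two batches have the same usable funds, and $C_S\Sigma_{j'}-\Sigma_j$ is positive semidefinite for a fixed $C_S\ge1$.*

Proof. Given in Appendix A.3. ■

If $Th^2\ge n^\delta$ for some $\delta>0$, any $B\to\infty$ with $B\le n^{\delta/2}$ meets the growth conditions for every $\lambda\le n$. Under Assumptions 1–5 and (S), the interval $\hat\phi\pm1.96\hat V^{1/2}$ then has asymptotic coverage 95% for $\phi_h$, whatever the strength of the dependence. With undersmoothing, the same is true for $\phi(m)$. Without Assumption 5, replacing 1.96 by 2.45 gives coverage of at least 95%.

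Batching also delivers the normal limit. Within one batch, products of common shocks can dominate the linear term, as with two-way clustering (Menzel (2021)). Averaging over batches restores normality, and the bias stays exponentially small.

## C Analysis of the Estimation Error

### C.1 The Minimax Rate

We now take $J=T$ and $B=1$. Let $\mathcal H(s,L)$ be the set of densities supported in $[m-1,m+1]$ whose Hölder norm of order $s$ on $\mathbb R$ is at most $L$. Let $\mathcal P$ be the set of laws that satisfy Assumption 1 with $\phi\in\mathcal H(s,L)$. An estimator is any function of the sets $\mathcal A_i$ and the usable $Y_{ij}$. Define
$$M=\frac n{\lambda T^{s+1/2}},\qquad\ell=\min\{T,\log(e+M)\},$$
$$h_1=n^{-\frac1{2s+1}},\qquad h_2=\min\Big\{\Big(\frac\lambda{nT}\Big)^{\frac1{2s+3}},\;T^{-\frac1{2s+2}}\Big\},\qquad h_3=(T\ell)^{-1/2},$$
and $h_*=\max(h_1,h_2,h_3)$.

**Proposition II.3** *Let $s>0$, and let $L$ exceed a constant that depends on $s$. There are $c,C>0$, depending only on $(s,L,\tau)$, such that for all $n,T\ge1$ and $\lambda\in[1,n]$,*
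$$c\,h_*^{2s}\le\inf_{\tilde\phi}\sup_{\mathcal P}E\big[(\tilde\phi-\phi(m))^2\big]\le C\,h_*^{2s}. \tag{6}$$
*The upper bound is attained by the estimator (2) with a flat-top kernel and $h=C_0h_*$, for a large constant $C_0$. Moreover, every estimator has an error of at least $ch_*^s$ with probability at least $1/4$ under some law in $\mathcal P$.*

Proof. Given in Appendix A.4. ■

### C.2 Comparative Statics

Each bandwidth reflects one source of error. The first is the sampling of funds. The second is an omitted factor whose sample mean moves the funds near $m$ toward or away from that point. The third is the limit of deconvolution. Its form at $\lambda=1$ is familiar from binomial mixtures, and it is the only term in which dependence acts by replacing $n$ with $n/\lambda$ in the independent rate.

Since $h_3\le T^{-1/2}$, Equation (6) shows that the oracle rate $n^{-s/(2s+1)}$ is attainable if and only if $\min(\lambda,nh_1)=O(Th_1^2)$. For $s=2$ and $\lambda=n^\gamma$, this means
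$$T\gtrsim n^{2/5+\min(\gamma,\,4/5)}.$$
The required panel length thus rises from $n^{2/5}$ with uncorrelated residuals to $n^{6/5}$ with unrestricted dependence. In the latter case the minimax error is of order $n^{-2/5}+T^{-1/3}$.

These are worst cases, in which loadings vary quickly with skill. The standard error in Equation (4) estimates the actual variance, which can be much smaller.

## D Extensions

### D.1 Choosing the Bandwidth without Knowing $\lambda$

Consider the grid $\{2^lh_1:l\ge0\}\cap(0,1]$. Let $\hat h$ be the smallest grid point such that $\hat\Omega(h)\le h^{2s}$ at all grid points $h\ge\hat h$. If there is none, take the largest grid point.

**Proposition II.4** *Let $J=T$ and $\phi\in\mathcal H(s,L)$, and use a flat-top kernel. Let Assumptions 1 and 4 and condition (S) hold. If $n,B\to\infty$ and $Th_1^2/B\ge n^\delta$ for some $\delta>0$, then the estimator (2) with bandwidth $\hat h$ has error $O_p(h_*^s)$, for every sequence $\lambda\in[1,n]$.*

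Proof. Given in Appendix A.5. ■

### D.2 Serial Dependence

Drop the independence in Assumption 1(ii). Given $\mathcal F$, let $\beta_j$ be the total variation distance between the law of $(u_1,\dots,u_j)$ and the product of the laws of $(u_1,\dots,u_{j-1})$ and $u_j$. By the triangle inequality, the law of $(u_1,\dots,u_J)$ is within $\sum_j\beta_j$ of the product of its marginals.

If $E\sum_j\beta_j\to0$, Propositions II.1(a) and II.2 therefore continue to hold, with $\Omega_b$ computed under the product law. For example, suppose that the conditional $\beta$-mixing coefficient of the residual vector at lag $q$ is at most $n^Ce^{-cq}$. It is then enough to separate the windows by gaps of $C'\log(nT)$ periods, with $C'$ large, provided that the other assumptions hold for the resulting $J$.

# III Conclusion

With exogenous regressors and residuals that are independent over time, the ratio $\min(\lambda,nh)/(Th^2)$ governs the worst-case effect of estimation noise on a kernel estimate of the skill density. When it vanishes, the noise can be removed to first order. Otherwise no method removes it for all covariance structures, but Proposition II.2 gives conditions under which it can be included in the standard error. Feedback from returns to fund size and exit driven by performance are outside our assumptions.

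# IV Appendix

We set $m=0$. Constants $c$ and $C$ do not depend on $(n,T,J,B,\lambda,h)$.

## A.1 Decomposition of the estimator

Let $Q$ be the Taylor polynomial of $K$ at zero of degree $D$. Write $(x)_k=x(x-1)\cdots(x-k+1)$, and set
$$z_i=\frac{m_i}h,\quad d=D+1,\quad\theta=\frac{4B}{\tau^2Th^2},\quad\rho=\frac{d^{1-\nu}}{2e^2},\quad\mathcal E=\{\max_i|z_i|\le\rho\}\in\mathcal F.$$
Let $W_0=(nh)^{-1}\sum_iQ(z_i)$. For $1\le k\le D$, let
$$W_{bk}=\frac1{nh^{k+1}}\sum_{S\subset\mathcal B_b,\,|S|=k}\ \sum_ia_{ibk}\prod_{j\in S}u_{ij},\qquad a_{ibk}=\frac{\mathbf 1\{|z_i|\le\rho\}\,Q^{(k)}(z_i)}{(J_{ib})_k}.$$
Put $X_b=\sum_{k=1}^DW_{bk}$ and $\bar X=B^{-1}\sum_bX_b$. Let $v_i$ be the variance, given $\mathcal F$, of the contribution of fund $i$ to $\bar X$. Part (i) of the next lemma is the Hoeffding decomposition of $\hat\phi_b$.

**Lemma 1** *Let Assumptions 1 and 2 hold, with $\phi$ bounded, $nh\ge1$, and $\sqrt{\theta d}\le\rho$.*

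*(i) On $\mathcal E$, we have $\hat\phi_b=W_0+X_b$ and $|W_0-\bar\phi|\le C_Ke^{-d}/h$.*

*(ii) Given $\mathcal F$, the $W_{bk}$ are centered, uncorrelated, and independent across $b$. For every $k_1\ge1$,*
$$E\Big[\max_b\sum_{k=k_1}^DV[W_{bk}|\mathcal F]\Big]\le C\Big\{\frac\Lambda{nh}\sum_{k=k_1}^D\theta^k(k!)^{2\nu-1}+\frac{e^{-2d}}{h^2}\Big\}. \tag{7}$$

*(iii) $\sum_iE[v_i]$ is at most the right side of (7) with $k_1=1$ and $\Lambda=1$.*

**Proof.** Fix $i$ and $b$, and let $Z_j=Y_{ij}/h$ for $j\in\mathcal A_i\cap\mathcal B_b$. We have
$$\sum_{k=0}^D\frac{K^{(k)}(0)}{k!}U_{ibk}=\sum_{k=0}^D\frac{Q^{(k)}(z_i)}{(J_{ib})_k}\sum_{S\subset\mathcal A_i\cap\mathcal B_b,\,|S|=k}\ \prod_{j\in S}(Z_j-z_i).$$
Indeed, both sides are symmetric and affine in each $Z_j$, so they are combinations of elementary symmetric polynomials. Such a function is determined by its values on the diagonal $Z_j\equiv Z$, where both sides equal $Q(Z)$. This proves the identity in (i).

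For $|z|\le\rho$ and $0\le k\le D$, Taylor's theorem gives
$$|Q^{(k)}(z)-K^{(k)}(z)|\le\delta_k:=C_K(d!)^\nu\frac{\rho^{d-k}}{(d-k)!}.$$
Using $\sqrt{k!}\le d^{k/2}$, the binomial theorem, and $d!\ge(d/e)^d$, we get
$$\sum_{k=0}^D\Big(\frac{\theta^k}{k!}\Big)^{1/2}\delta_k\le C_K(d!)^{\nu-1}\big(\rho+\sqrt{\theta d}\big)^d\le C_Ke^{-d}. \tag{8}$$
The term $k=0$ completes (i).

Given $\mathcal F$, terms with different sets $S$ are centered and uncorrelated. Hence
$$V[W_{bk}|\mathcal F]=\frac1{n^2h^{2k+2}}\sum_Sa_{bk}'\Sigma_S\,a_{bk}, \tag{9}$$
where $a_{bk}=(a_{ibk})_i$ and $\Sigma_S$ is the entrywise product of the $\Sigma_j$, $j\in S$.

By the Schur product theorem, the entrywise product $\circ$ is monotone on positive semidefinite matrices. In particular, $A\circ A'\preceq\lambda_{\max}(A)\,\mathrm{diag}(A')$. The entries of $\Sigma_S$ are also at most $(J/T)^k$ in absolute value. Therefore, for any vector $a$,
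$$a'\Sigma_Sa\le(J/T)^k\min\Big\{\lambda\sum_ia_i^2,\ \Big(\sum_i|a_i|\Big)^2\Big\}.$$
There are at most $J_0^k/k!$ sets $S$, and $(J_{ib})_k\ge(\tau J_0/2)^k$. Split $Q^{(k)}$ into $K^{(k)}$ and a remainder, and let $N=\sum_i(1+z_i^2)^{-1}$. We obtain, for every $b$,
$$V[W_{bk}|\mathcal F]\le\frac{2\theta^k}{k!\,(nh)^2}\Big\{C_K^2(k!)^{2\nu}\min(\lambda N,N^2)+n^2\delta_k^2\Big\}.$$
Since $E[N]\le Cnh$ and $E[N^2]\le C(nh)^2$, Equation (8) yields (7).

For the contribution of fund $i$ alone, the braces are replaced by $C_K^2(k!)^{2\nu}(1+z_i^2)^{-1}+\delta_k^2$. Summing over $i$ and $k$ gives (iii). ■

## A.2 The threshold

**Proof of Proposition II.1(a).** Assumption 3(iii) implies $P(\mathcal E)\to1$. Because $m_1$ has a fixed continuous law, it also implies $hJ_0\to\infty$. Thus $d\ge1/h\ge cn^\epsilon$ eventually, and $e^{-d}/h$ is smaller than any power of $1/n$. Moreover, $\sqrt{\theta d}\le\rho$ as soon as $\theta\le1/(4e^4)$. These facts hold for any $B$.

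Since $\Lambda\ge1$ eventually, we have $\theta\to0$. Lemma 1 gives $nh\,E[X_1^2]\le C\Lambda\theta+o(1)\to0$, which proves the equivalence. Equation (3) follows from Lyapunov's theorem for the i.i.d. sum $\bar\phi$. ■

**Three experiments.** The derivative bounds make $K$ analytic, so it is not constant on $[-1,1]$. We can thus fix a smooth $g$ supported in $[-1,1]$ with $|g|\le1/2$, $g'(0)\ne0$, and $\int K'g\ne0$. For small $a>0$, define
$$R(x)=x+ah\,g(x/h),\qquad\phi_1(x)=\phi(R(x))R'(x).$$
The map $R$ is increasing and is the identity outside $[-h,h]$. If $x_i$ has density $\phi_1$, then $R(x_i)$ has density $\phi$.

Given $x=(x_1,\dots,x_n)$, let
$$c_x^{-2}=\max\Big\{1,\lambda^{-1}\sum_ig(x_i/h)^2\Big\},\qquad b_i=c_x\,g(x_i/h),\qquad\Sigma(x)=\tfrac12\big\{bb'+\mathrm{diag}(1-b_i^2)\big\}.$$
This matrix has diagonal $1/2$ and largest eigenvalue at most $(\lambda+1)/2\le\lambda$. Given $x$, let the residual vectors be i.i.d. $N(0,\Sigma(x))$ over $t$. Consider three joint laws of $x$ and the returns:

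| Law | Density of the i.i.d. $x_i$ | Skill $m_i$ | Skill density |
|---|---|---|---|
| $P_0$ | $\phi_1$ | $R(x_i)$ | $\phi$ |
| $P_1$ | $\phi_1$ | $x_i$ | $\phi_1$ |
| $P_2$ | $\phi$ | $x_i$ | $\phi$ |

All three satisfy Assumption 1 with $\mathcal F=\sigma(x)$.

Given $x$, the mean returns under $P_0$ and $P_1$ differ by $(ah/c_x)b$. Since $\Sigma(x)\succeq bb'/2$, we have $b'\Sigma(x)^{-1}b\le2$. The conditional Kullback-Leibler divergence is therefore at most $Ta^2h^2/c_x^2$.

The laws $P_1$ and $P_2$ differ only through the law of $x$. Suppose that $h\le1$ and that $\phi$ is Lipschitz and bounded away from zero on $[-h,h]$. Then $|\phi_1/\phi-1|\le Ca$ on this interval, and $\phi_1=\phi$ elsewhere. Using $KL\le\chi^2$ for the second pair, we conclude that
$$KL(P_0,P_1)\le CTa^2h^2\Big(1+\frac{nh}\lambda\Big),\qquad KL(P_1,P_2)\le Cnha^2. \tag{10}$$

**Proof of Proposition II.1(b).** Pass to a subsequence along which $\Lambda\ge cTh^2$, and take $a=\eta(nh)^{-1/2}$. Both divergences in (10) are at most $C\eta^2$. By Pinsker's inequality, we can fix $\eta>0$ so that $P_0$ and $P_2$ are within $1/2$ in total variation.

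Let $\bar\phi_0$ and $\bar\phi_2$ be the oracle estimators computed from the $R(x_i)$ and from the $x_i$. Then
$$\sqrt{nh}\,(\bar\phi_0-\bar\phi_2)=\frac\eta{nh}\sum_i\Big\{(K'g)(x_i/h)+O(a)\mathbf 1\{|x_i|\le h\}\Big\}.$$
Under $P_2$, this converges in probability to $\Delta=\eta\phi(0)\int K'g\ne0$, by Chebyshev's inequality.

Suppose that $\tilde\phi$ is equivalent to the oracle under both $P_0$ and $P_2$. Then the event $\{\sqrt{nh}\,|\tilde\phi-\bar\phi_0|<|\Delta|/2\}$ has probability tending to one under $P_0$ and to zero under $P_2$. This contradicts the total variation bound. ■

## A.3 The studentized limit

We use a version of Bonami's inequality (see Mossel, O'Donnell, and Oleszkiewicz (2010)) and include its proof.

**Lemma 2** *Let $u_1,\dots,u_J$ be independent centered vectors with $E(a'u_j)^4\le\kappa\{E(a'u_j)^2\}^2$ for all $a$. Let $f$ be a polynomial of degree at most $k$ that is affine in each $u_j$. Then $Ef^4\le\Gamma^k(Ef^2)^2$, where $\Gamma=\max(16,3\kappa)$.*

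**Proof.** The cases $J=0$ and $k=0$ are trivial, and we use induction on $J$. Write $f=f_0+p'u_J$, where $f_0$ and $p$ depend on the other vectors and $p$ has degree at most $k-1$. Let $H=|\Sigma_J^{1/2}p|$. Given the other vectors, the third moment of $p'u_J$ is at most $\sqrt\kappa H^3$ in absolute value. Thus
$$Ef^4\le E\big[f_0^4+6f_0^2H^2+4\sqrt\kappa|f_0|H^3+\kappa H^4\big]\le E\big[f_0^4+8f_0^2H^2+3\kappa H^4\big].$$
The variable $H^2$ is a sum of squares of polynomials of degree at most $k-1$. Minkowski's inequality and the induction hypothesis give $EH^4\le\Gamma^{k-1}(EH^2)^2$. By Cauchy-Schwarz,
$$Ef^4\le\Gamma^k(Ef_0^2)^2+8\Gamma^{k-1/2}Ef_0^2\,EH^2+3\kappa\Gamma^{k-1}(EH^2)^2\le\Gamma^k(Ef_0^2+EH^2)^2.$$
Finally, $Ef_0^2+EH^2=Ef^2$. ■

**Proof of Proposition II.2.** As in Appendix A.2, we have $\theta\to0$ and $P(\mathcal E)\to1$, and the terms in $e^{-d}$ are negligible. Since $\mathcal E\in\mathcal F$, we may replace $\hat\phi_b$ by $W_0+X_b$ and $\Omega_b$ by $V[X_b|\mathcal F]$.

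*(i) High-order terms.* Split $X_b=X_b^{lo}+X_b^{hi}$, where $X_b^{lo}=\sum_{k\le k_0}W_{bk}$. We use the same superscripts for quantities computed from either part. Since $\Lambda\theta^{k_0}=O(1)$, Equation (7) gives
$$E\max_b\Omega_b^{hi}=o(V_0). \tag{11}$$
It follows that $\Omega^{hi}$, $(\bar X^{hi})^2$, and $\hat\Omega^{hi}$ are all $o_p(V_0)$.

*(ii) The variance estimator.* By Lemma 2 and condition (5),
$$\frac{\sum_bE[(X_b^{lo})^4|\mathcal F]}{B^4V_n^2}\le C\frac{\sum_b\Omega_b^2}{B^4V_n^2}\le C\frac{\max_b\Omega_b}{B^2V_n}=o_p(1).$$
The conditional Chebyshev inequality gives $B^{-2}\sum_b(X_b^{lo})^2=\Omega^{lo}+o_p(V_n)$. We also have $(\bar X^{lo})^2/(B-1)=O_p(V_n/B)$. Hence $\hat\Omega^{lo}=\Omega^{lo}+o_p(V_n)$.

Because $\hat\Omega^{1/2}$ is a seminorm of $(X_1,\dots,X_B)$, step (i) yields $\hat\Omega=\Omega+o_p(V_n)$. Equation (7) and $\Lambda\le nh$ give $E\Omega\to0$, so $\hat\phi\to\phi(0)$ in probability. Therefore $\hat V/V_n\to1$.

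*(iii) Normal approximation.* The variable $Z_n=(\bar\phi-\phi_h)/V_0^{1/2}$ is $\mathcal F$-measurable and asymptotically standard normal. By the previous steps,
$$\hat t=V_n^{-1/2}\big(V_0^{1/2}Z_n+\bar X^{lo}\big)+o_p(1).$$
Let $f$ be bounded with three bounded derivatives. Given $\mathcal F$, replace the $X_b^{lo}$ one at a time by independent centered normal variables with the same variances. By a third-order Taylor expansion and Lemma 2, the conditional expectation of $f$ at the leading term changes by at most
$$C\sum_b\frac{\Omega_b^{3/2}}{B^3V_n^{3/2}}\le C\Big(\frac{\max_b\Omega_b}{B^2V_n}\Big)^{1/2}=o_p(1).$$
Let $p_n=\Omega/V_n$, and let $Z$ be standard normal and independent of $\mathcal F$. By bounded convergence and step (i),
$$Ef(\hat t)-Ef(t^*)\to0,\qquad t^*=\sqrt{1-p_n}\,Z_n+\sqrt{p_n}\,Z.$$
Now $(t^*)^2\le Z_n^2+Z^2\Rightarrow\chi^2_2$, and $P(\chi_2^2>c)=e^{-c/2}$. This proves the tail bound.

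*(iv) The exact limit.* The weight $p_n$ could depend on $Z_n$. We show that Assumption 5 rules this out asymptotically.

The Efron-Stein inequality states that $V[F]\le\sum_iE(F-F_i)^2$ when $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th one (Boucheron, Lugosi, and Massart (2013, Theorem 3.1)). We apply it to the types, conditionally on $\mathcal G$, with $F=\Omega^{1/2}$.

Let $F_i$ be the conditional standard deviation of $\bar X$ after deleting the contribution of fund $i$. By Equation (9) and Assumption 5, $F_i$ does not depend on $\omega_i$. The triangle inequality gives $|F-F_i|\le v_i^{1/2}$. Lemma 1(iii) then yields
$$E\,V[\Omega^{1/2}|\mathcal G]\le\sum_iE[v_i]=o(V_0).$$
Thus $(\Omega/V_0)^{1/2}$ is within $o_p(1)$ of a $\mathcal G$-measurable variable. Since $x\mapsto x^2/(1+x^2)$ is Lipschitz, we get $p_n=\tilde p_n+o_p(1)$ for a $\mathcal G$-measurable $\tilde p_n\in[0,1]$.

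The variables $\tilde p_n$, $Z_n$, and $Z$ are independent. Along any subsequence on which $\tilde p_n$ converges in law, $t^*$ therefore converges to $N(0,1)$. Hence $\hat t\Rightarrow N(0,1)$.

*(v) Sufficient conditions for (5).* Equation (7) gives $E\max_b\Omega_b/(B^2V_0)\le C\Lambda/(BTh^2)+o(1)$, which settles the first condition.

Under (S), the vectors $a_{bk}$ do not depend on $b$. Equation (9) and the monotonicity of entrywise products give $\Omega_b^{lo}\le C_S^{k_0}\Omega_{b'}^{lo}$ for all $b,b'$. Thus
$$\max_b\Omega_b^{lo}\le CB\,\Omega^{lo}. \tag{12}$$
Equations (11) and (12) imply (5). ■

## A.4 The minimax rate

**Upper bound in Proposition II.3.** Take $h=C_0h_*$. We have $h\ge C_0/T$, $\theta\le4\ell/(\tau C_0)^2$, $\ell\le T$, and $d\ge\tau T/2$. For large $C_0$, it follows that
$$1/h\le\rho,\qquad\sqrt{\theta d}\le\rho,\qquad\theta\le\ell/2.$$
In particular, $\mathcal E$ holds almost surely. The oracle has bias $O(h^s)$, because the moments of $K$ vanish, and variance $O(1/(nh))$. Lemma 1 with $\nu=0$ gives
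$$E(\hat\phi-\phi(0))^2\le C\Big\{h^{2s}+\frac1{nh}+\frac{e^{-2/h}}{h^2}+e^\theta\min\Big(\frac\lambda{nTh^3},\frac1{Th^2}\Big)\Big\}.$$
The second term is at most $h^{2s}$ since $h\ge h_1$. The third is at most $Ch^{2s}$.

If $M\le1$, then $\theta$ is bounded, and the minimum is at most $h^{2s}$ since $h\ge h_2$. If $M>1$, the last term divided by $h^{2s}$ is at most
$$e^\theta M^{-1}(Th^2)^{-s-3/2}\le(e+M)^{1/2}M^{-1}\{\log(e+M)\}^{s+3/2}\le C.$$
This proves the upper bound.

**Lower bounds for $h_1$ and $h_2$.** Fix a smooth density $\phi_0$ supported in $[-1,1]$ and equal to $1/2$ on $[-1/2,1/2]$. We require $L$ to exceed its Hölder norm by at least one. We repeatedly use the following interpolation fact. If $h\le1$ and $\|f^{(l)}\|_\infty\le C\eta h^{s-l}$ for $0\le l\le\lceil s\rceil$, then $f$ has Hölder norm at most $C'\eta$.

Use the three experiments with $\phi=\phi_0$, $h\le1/2$, and $a=\eta h^s$. Then $\phi_1=\phi_0+\frac a2g'(\cdot/h)$, which belongs to $\mathcal H(s,L)$ for small $\eta$. By (10):

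- for $h=h_1/2$, we have $KL(P_1,P_2)\le C\eta^2$;
- for $h=h_2/2$, we have $KL(P_0,P_1)\le C\eta^2(Th^{2s+2}+nTh^{2s+3}/\lambda)\le C\eta^2$.

For small $\eta$, each pair is within $1/2$ in total variation, while the two skill densities differ at zero by $a|g'(0)|/2$. Any estimator thus errs by at least $a|g'(0)|/4$ with probability at least $1/4$ under one member of the pair.

**Lower bound for $h_3$.** We have $(\lambda/(nT))^{1/(2s+3)}=M^{-1/(2s+3)}T^{-1/2}$. Hence $h_3\le Ch_2$ when $M$ is bounded, and it suffices to treat $M\ge M_0$ for a large constant $M_0$.

We use two priors with matching moments (Lepski, Nemirovski, and Spokoiny (1999), Tsybakov (2009)). We place them on the centers of clusters of funds that share their residuals.

*(i) The priors.* Let $k$ be the smallest even integer greater than $\min(T,4\log M)$. Then $2\le k\le\min(3T,6\ell)$. For a small fixed $\eta\le1$, set
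$$w=\tfrac18\sqrt{k/T}<\tfrac14,\qquad h=\frac w{4k}=\frac1{32\sqrt{kT}}\ge ch_3,\qquad a=\eta h^s,\qquad G=\lceil M^3h^{-2s}\rceil.$$
Let $g_k(x)=\cos\{(k+1)\arcsin(x/w)\}$ on $[-w,w]$, and $g_k=0$ elsewhere. Then $|g_k|\le1$, and $g_k\ge1/2$ on $[-h,h]$.

With $x=w\cos\vartheta$, we have $g_k(x)=\pm\sin\{(k+1)\vartheta\}$. The function $\cos^l\vartheta\,\sin\vartheta$ is a combination of the $\sin(j\vartheta)$ with $j\le l+1$. It follows that $\int x^lg_k(x)\,dx=0$ for $0\le l<k$.

Let $\pi_0$ be the uniform density on $[-w,w]$, and let $\pi_1=\pi_0(1+ag_k)$. These two densities have the same moments of order below $k$.

*(ii) The panel.* Let $q$ be a smooth density supported in $[-1,1]$, and let $q_h=q(\cdot/h)/h$. For $\mu\in[-w,w]^G$, define
$$\phi_\mu=(\phi_0-w\,\pi_0*q_h)+\frac wG\sum_{j=1}^Gq_h(\cdot-\mu_j).$$
The first bracket is nonnegative and has mass $1-w$.

Funds are drawn independently. With probability $1-w$, a fund draws its skill from the normalized first bracket and is observed without error. Otherwise it joins a uniformly chosen cluster $j$ and has skill $m_i=\mu_j+h\xi_i$, where $\xi_i$ has density $q$. The skills are thus i.i.d. with density $\phi_\mu$.

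Let $n_j$ be the size of cluster $j$. If $n_j>\lambda$, its funds are observed without error. If $n_j\le\lambda$, we observe $Y_{it}=h\xi_i+\zeta_{jt}$, where the $\zeta_{jt}\in\{-1,1\}$ are independent with mean $\mu_j$.

Given the skills and the memberships, the error covariance matrix is block diagonal. Its entries are at most one, and its nonzero blocks have size at most $\lambda$. Assumption 1 therefore holds for every $\mu$.

*(iii) The mixtures are close.* For $\iota\in\{0,1\}$, let $\bar P_\iota$ be the law of the data when the $\mu_j$ are i.i.d. with density $\pi_\iota$. The memberships, the $\xi_i$, and the skills outside the clusters are independent of $\mu$. Given these variables, the data are a function of $G$ independent items. Item $j$ is $(\zeta_{jt})_{t\le T}$ if $n_j\le\lambda$, and $\mu_j$ otherwise.

For an item of the second kind, $\chi^2(\pi_1,\pi_0)\le a^2$. An item of the first kind has density
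$$f_\iota(y)=\int\prod_t(1+y_tx)\,\pi_\iota(x)\,dx$$
relative to the uniform law on $\{-1,1\}^T$. Jensen's inequality and the symmetry of $\pi_0$ give $\log f_0\ge\frac T2\int\log(1-x^2)\pi_0(x)dx\ge-Tw^2$. The products $\prod_{t\in S}y_t$ are orthonormal, so
$$\chi^2(f_1,f_0)\le e^{Tw^2}\sum_{l=k}^T\binom Tl a^2w^{2l}.$$
The sum is empty if $k>T$. Otherwise $k>4\log M$, and since $Tw^2=k/64$,
$$\chi^2(f_1,f_0)\le a^2e^{2Tw^2}\frac{(Tw^2)^k}{k!}\le a^2\Big(\frac{e^{33/32}}{64}\Big)^k\le a^2e^{-k}\le a^2M^{-4}.$$

Next, $n_j$ is binomial with mean $nw/G$, and $nw/\lambda=MT^s\sqrt k/8\le M\sqrt k\,h^{-2s}$. Markov's inequality gives
$$P(n_j>\lambda)\le\frac{E[n_j(n_j-1)]}{\lfloor\lambda\rfloor(\lfloor\lambda\rfloor+1)}\le2\Big(\frac{nw}{G\lambda}\Big)^2\le2kM^{-4}.$$
Since $Ga^2\le2M^3$, data processing and $KL\le\chi^2$ yield
$$KL(\bar P_1,\bar P_0)\le\frac{2(1+2k)}M. \tag{13}$$
This tends to zero as $M\to\infty$, uniformly in $T$, because $k\le4\log M+2$.

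*(iv) The densities are smooth and separated.* Under prior $\iota$,
$$\phi_\mu=\phi_0+\iota\,\frac a2\,g_k*q_h+\Delta_\mu,$$
where $\Delta_\mu$ is $w$ times an average of $G$ i.i.d. centered functions. Thus $E\|\Delta_\mu^{(l)}\|_2^2\le Cw^2G^{-1}h^{-2l-1}$. The inequality $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$ gives
$$E\|\Delta_\mu^{(l)}\|_\infty^2\le Cw^2G^{-1}h^{-2l-2}\le Ck^2M^{-3}h^{2s-2l}.$$
Hence, with prior probability tending to one as $M\to\infty$,
$$\|\Delta_\mu^{(l)}\|_\infty\le\frac a{16}h^{-l}\qquad\text{for }0\le l\le\lceil s\rceil. \tag{14}$$
We also have $\|(g_k*q_h)^{(l)}\|_\infty\le Ch^{-l}$ and $(g_k*q_h)(0)\ge1/2$. For small $\eta$, the event (14) thus implies $\phi_\mu\in\mathcal H(s,L)$. It also implies $\phi_\mu(0)\le\frac12+\frac a{16}$ under prior 0, and $\phi_\mu(0)\ge\frac12+\frac{3a}{16}$ under prior 1.

*(v) Conclusion.* Given an estimator $\tilde\phi$, select prior 1 when $\tilde\phi>\frac12+\frac a8$. By (13), the two error probabilities of this test sum to at least $1-o(1)$ as $M\to\infty$. On the event (14), a wrong decision forces $|\tilde\phi-\phi_\mu(0)|\ge a/16$.

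For $M\ge M_0$, some $\mu$ with $\phi_\mu\in\mathcal H(s,L)$ therefore gives an error of at least $a/16\ge ch_3^s$ with probability at least $1/4$. The three lower bounds together prove the proposition. ■

## A.5 The data-driven bandwidth

**Proof of Proposition II.4.** We have $d\ge\tau n^\delta h_1^{-2}/2$, and $\theta\le Cn^{-\delta}$ at each of the $O(\log n)$ grid points. For large $n$, Lemma 1 applies at every grid point, $\mathcal E$ holds almost surely, and the terms in $e^{-d}$ are negligible.

Fix an integer $k_0>2/\delta$ and split the $X_b$ as in Appendix A.3. Since $nh^{2s+1}\ge1$ and $\Lambda\le n$, Equation (7) gives
$$\max_h\,h^{-2s}\{\Omega^{hi}(h)+\hat\Omega^{hi}(h)\}=o_p(1). \tag{15}$$

Let $h_0$ be the largest grid point with $\Omega(h)>4h^{2s}$, and set $h_0=0$ if there is none. This variable is $\mathcal F$-measurable. Lemma 2 and Equation (12) give
$$E\big[\,|\hat\Omega^{lo}(h)-\Omega^{lo}(h)|\ \big|\ \mathcal F\big]\le CB^{-1/2}\,\Omega^{lo}(h)$$
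at every grid point, and hence at $h_0$ when $h_0>0$. Together with (15), this shows that
$$P\big(h_0>0,\ \hat\Omega(h_0)\le h_0^{2s}\big)\to0.$$

For grid points $h\ge h_*$, Equation (7) gives $E\hat\Omega(h)=E\Omega(h)\le Ch_*^{2s}$. Fix $A\ge1$. By Markov's inequality and a geometric sum, the probability that $\hat\Omega(h)>h^{2s}$ at some grid point $h\ge Ah_*$ is at most $CA^{-2s}$. Since $h_*\to0$, we conclude that
$$P(h_0<\hat h\le2Ah_*)\ge1-CA^{-2s}-o(1).$$

Let $\hat\phi^{[h]}$ denote the estimator with bandwidth $h$. On the $\mathcal F$-measurable event $\{h>h_0\}$, we have $\Omega(h)\le4h^{2s}$. The oracle has mean squared error at most $Ch^{2s}$ at every grid point. Therefore
$$E\sum_{h_0<h\le2Ah_*}\big(\hat\phi^{[h]}-\phi(0)\big)^2\le C\sum_{h\le2Ah_*}h^{2s}\le C(Ah_*)^{2s}.$$
Since $A$ is arbitrary, Markov's inequality gives $\hat\phi^{[\hat h]}-\phi(0)=O_p(h_*^s)$. ■
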